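# How fast does the learning coefficient of a deep network grow with its width?

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning coefficient of a model measures how much prior mass lies on predictors of low risk, and it governs the asymptotics of Bayesian learning. We determine its growth rate for tanh networks of any depth and for every realisable target. At width $H$ it is of order $H^{R/(R+1)}$, where $R$ is the input dimension plus the ranks, over the rationals, of all but the last two weight matrices of the target. For almost every target we also find the leading constant. The effective dimension of a deep tanh network is thus unbounded but sublinear in the width, although the number of parameters is quadratic.

## 1 Introduction

Counting parameters is a poor way to measure the complexity of a neural network. In Bayesian learning the right substitute is the *learning coefficient* $\lambda$, or real log canonical threshold (Watanabe, 2009). With $n$ observations, the log marginal likelihood pays a penalty $\lambda\log n$, and the Bayes generalisation error is asymptotically $\lambda/n$. For a regular model $2\lambda$ is the number of parameters, whereas for a network larger than its target it can be much smaller. The coefficient enters model selection criteria (Drton and Plummer, 2017), and numerical estimates of its local version are used to study trained networks (Lau et al., 2025).

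Theoretical values are scarce. They are known for linear networks, both shallow (Aoyagi and Watanabe, 2005b) and deep (Aoyagi, 2024; Lehalleur and Rimányi, 2024). For tanh networks with one hidden layer, Aoyagi and Watanabe (2005a) solved the bias-free case with one input. With several inputs there are upper bounds, and exact values at small widths (Watanabe, 2001; Aoyagi, 2013, 2019; Kurumadani, 2026). For deep nonlinear networks, Nagayasu and Watanabe (2023) gave a width-free upper bound for the ReLU, which exploits units that vanish on an open set of parameters. Graziani (2026) studied certain singularities of polynomial networks. To our knowledge, not even the order of growth in the width was known for a sigmoidal network with two hidden layers.

Here we determine this order for every depth and every target. Consider a tanh network with $d$ inputs, $M$ outputs and $L$ hidden layers of width $H$. For almost every target network with hidden widths $r_1,\dots,r_L$, we prove that

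$$\lambda\sim\frac{R+1}{2}\left(\frac{M\,H^R}{(R+1)!}\right)^{1/(R+1)}\quad\text{as }H\to\infty,\qquad R=d+r_1+\dots+r_{L-1}.$$

For the remaining targets the order is still $H^{R/(R+1)}$, once each $r_l$ is replaced by a rank over $\mathbb Q$. The reason is that, at high precision, the hidden units of the target behave like additional inputs.

**Structure.** The model is set up in Section 2, and Section 3 recalls what the learning coefficient measures. Section 4 bounds the prior mass of good predictors from both sides, and Section 5 deduces the growth rate. Sections 6 and 7 discuss consequences and limitations. The longer proofs are in Appendix A.

## 2 Notation and setting

**Notation.** We write $\pi[f]$ for the expectation of $f$ under a probability measure $\pi$, and $\mathrm{KL}$ for the relative entropy. The Lebesgue measure of a Borel set $\mathcal S$ is $|\mathcal S|$. For a real matrix $W$, $\operatorname{rank}_{\mathbb Q}W$ is the dimension of the $\mathbb Q$-vector space spanned by its rows. For a function $F$ on $\mathbb R^R$, $j_kF$ is the vector of its Taylor coefficients of order at most $k$ at the origin. With $\gamma$ ranging over multi-indices in $\mathbb N^R$, we set

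$$D_{R,k}=\sum_{|\gamma|\le k}1=\binom{k+R}{R},\qquad T_{R,k}=\sum_{|\gamma|\le k}\gamma_1=\binom{k+R}{R+1}.$$

Note that $D_{R,k}/T_{R,k}=(R+1)/k$ for $k\ge1$.

**Setting.** A network with $L\ge1$ hidden layers computes $f_\theta:\mathbb R^d\to\mathbb R^M$ through

$$h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\tanh(z^l),\qquad f_\theta=z^{L+1},$$

where $\theta$ collects the weights and biases. We call a network *reduced* if, in each hidden layer, the pre-activations $z^l_i$ are non-constant functions of $x$, no two of them agree up to sign, and every unit has a non-zero outgoing weight. Any network can be reduced without changing its function, by absorbing constant units into biases, merging units that agree up to sign, and deleting unused units.

The *target* $f_*$ is given by a reduced network with weights $W^l_*$, hidden outputs $\varphi^l$, hidden widths $r_1,\dots,r_L$, and $N_*$ parameters in total. We put $\varphi^0=x$, $r_0=d$ and $r_{L+1}=M$. Either all the hidden widths are positive, or they all vanish and $f_*$ is constant. Define

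$$q_l=\operatorname{rank}_{\mathbb Q}W_*^l,\qquad R=d+\sum_{l=1}^{L-1}q_l,\qquad S=d+\sum_{l=1}^{L-1}r_l. \tag{1}$$

The *model* has $L$ hidden layers of width $H\ge\max\{1,r_1,\dots,r_L\}$. Its parameters range over a cube $\Theta$ with sides $[-B,B]$, where $B$ exceeds the absolute value of every parameter of the target. The prior $\pi_0$ has a smooth positive density on $\Theta$. The inputs follow a distribution $\mu$ whose support is compact and contains a ball. The risk is

$$K(\theta)=\mu\big[\|f_\theta-f_*\|^2\big].$$

## 3 Learning coefficients

**Definition 1.** Let $V(t)=\pi_0(K\le t)$. The *learning coefficient* is
$$\lambda=\lim_{t\to0}\frac{\log V(t)}{\log t}.$$

The limit exists because $K$ is analytic. For regression with Gaussian noise, it is the coefficient in the marginal likelihood and generalisation error described above (Watanabe, 2009).

The same number gives the best trade-off between risk and relative entropy. Let $G(\beta)=\inf_\pi\{\beta\pi[K]+\mathrm{KL}(\pi,\pi_0)\}$. The optimal value of such an objective depends only on the law of $K$ under $\pi_0$. It can only decrease if this law is replaced by the one with mass $\pi_0(K\ge t)$ at $t$ and the rest at $0$ (Picard-Weibel et al., 2025, Theorem 1 and Corollary 1). This comparison, and the choice $\pi=\pi_0(\cdot\mid K\le t)$, give

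$$-\log\big(V(t)+e^{-\beta t}\big)\le G(\beta)\le\beta t-\log V(t).$$

Taking $t=(\log\beta)^2/\beta$ on the left and $t=1/\beta$ on the right yields

$$G(\beta)=(\lambda+o(1))\log\beta. \tag{2}$$

An elementary bound on $\lambda$ comes from pruning. Let $r_l$ units of layer $l$ copy the target to precision $\varepsilon$, and call the other units *spare*. If all weights from spare units into copies and outputs are at most $\varepsilon$, then $K=O(\varepsilon^2)$. Hence

$$2\lambda\le N_*+\sum_{l=1}^Lr_{l+1}(H-r_l). \tag{3}$$

This bound is not tight, because spare units can also cancel one another. For the bias-free model with $L=d=M=1$ and $f_*=0$, Aoyagi and Watanabe (2005a) found $\lambda=(H+j^2+j)/(4j+2)$, where $j=\lfloor\sqrt H\rfloor$. The next section measures how much cancellation is possible in a deep network.

## 4 Impact of the target on the prior mass of good predictors

We proceed in three steps. First, in Section 4.1, we show that a small risk constrains the Taylor coefficients of a function of $R$ variables, although the network has only $d$ inputs. Second, in Section 4.2, we bound the prior probability that these constraints hold. Finally, in Section 4.3, we exhibit a set of good predictors whose mass nearly matches this bound.

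### 4.1 Hidden units as additional inputs

Take matrices $U^l\in\mathbb R^{H\times q_l}$ of full column rank, for $1\le l<L$. The *lifted network* $F_\theta$ has input $y=(x,s^1,\dots,s^{L-1})\in\mathbb R^R$. It is defined like $f_\theta$, except that

$$z^l=W^lh^{l-1}+b^l+U^ls^l,\qquad 1\le l<L. \tag{4}$$

The risk only involves $F_\theta(x,0)=f_\theta(x)$. For suitable matrices, it nevertheless controls the dependence on $s$ as well.

**Theorem 1.** *Let $\theta_0\in\Theta$ satisfy $K(\theta_0)=0$. There are matrices $U^l$ as above with the following property. For every $k$ there is a constant $C$ such that, for all $\theta$ in a neighbourhood of $\theta_0$,*
$$\|j_kF_\theta-j_kF_{\theta_0}\|\le C\sqrt{K(\theta)}.$$

The proof (Appendices A.1 and A.2) rests on the functional Schanuel theorem of Ax (1971). A related idea is the input splitting of Vlačić and Bölcskei (2022), who turn rationally independent weights into separate inputs to prove identifiability. Theorem 1 holds at every zero of the risk, so we never need to classify the singularities of the model.

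### 4.2 Anti-concentration of the Taylor coefficients

The next result involves the target only through the dimensions $q_l$. It is proved in Appendix A.3.

**Theorem 2.** *Fix matrices $U^l$ of full column rank and an integer $k\ge1$. Write $D=D_{R,k}$ and $T=T_{R,k}$, and assume that $H>D$. For every*
$$0<\nu<\min\Big\{M,\ \frac{H-D}{\max(T,D)}\Big\}$$
*there is a constant $C$ such that $\pi_0(\|j_kF_\theta-a\|\le\varepsilon)\le C\varepsilon^{\nu D}$ for all vectors $a$ and all $\varepsilon>0$.*

**Corollary 1.** *For every $k\ge1$ with $D_{R,k}<H$,*
$$2\lambda\ge\min\Big\{MD_{R,k},\ (H-D_{R,k})\min\Big(1,\frac{R+1}{k}\Big)\Big\}.$$

*Proof.* Cover the compact set $\{K=0\}$ by finitely many of the open neighbourhoods of Theorem 1. Outside their union, $K$ is bounded away from zero. For small $\varepsilon$, the event $\{K\le\varepsilon^2\}$ is therefore contained in finitely many events of the form $\{\|j_kF_\theta-j_kF_{\theta_0}\|\le C\varepsilon\}$. Theorem 2 gives $V(\varepsilon^2)=O(\varepsilon^{\nu D})$, so $2\lambda\ge\nu D$. It remains to let $\nu$ increase to its upper limit. ∎

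### 4.3 Spare units that cancel

In the other direction, we shrink the weights from copies into spare units to size $\varepsilon^{1/k}$. Up to an error of order $\varepsilon$, every spare unit then computes a polynomial of degree less than $k$ in the inputs and the hidden outputs of the target. For one hidden layer, this scaling underlies the bounds of Aoyagi and Watanabe (2005a) and Aoyagi (2013). In a deep network, the weights between spare units can be left unconstrained, and these make up nearly all the parameters.

Let $P_l(j)$ be the dimension of the space of functions of $x$ that are polynomials of degree at most $j$ in the coordinates of $\varphi^0,\dots,\varphi^{l-1}$. The following bound is proved in Appendix A.4.

**Theorem 3.** *For every integer $k\ge1$,*
$$2\lambda\le N_*+\frac{HS}{k}+\frac1k\sum_{l=1}^Lr_{l+1}\sum_{j=0}^{k-1}P_l(j).$$
*Moreover, $P_l(j)\le C_*(j+1)^R$, where $C_*$ depends only on the target.*

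## 5 Growth of the learning coefficient

We call the target *non-resonant* if the rows of each of $W^1_*,\dots,W_*^{L-1}$ are linearly independent over $\mathbb Q$, that is, if $R=S$. Constant targets are non-resonant. For any positive widths $r_1,\dots,r_L$, almost every choice of parameters gives a reduced, non-resonant network (Lemma 3).

**Theorem 4.** *Fix any target, and let $R$ be as in (1). As $H\to\infty$,*
$$\lambda\asymp H^{R/(R+1)}.$$
*If the target is non-resonant, then*
$$\lambda=\frac{R+1}{2}\left(\frac{M\,H^R}{(R+1)!}\right)^{1/(R+1)}+O\big(H^{(R-1)/(R+1)}\big).$$
*The implied constants depend only on the target network.*

*Proof.* Define $\kappa$ by $M\kappa^{R+1}=(R+1)!\,H$. The second claim then reads $2\lambda=M\kappa^R/R!+O(\kappa^{R-1})$.

For the lower bound, let $k$ be the largest integer with $MT_{R,k}+D_{R,k}\le H$. By maximality and Pascal's rule,
$$H<M\binom{k+R+2}{R+1}\le\frac{M(k+R+2)^{R+1}}{(R+1)!},$$
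so $k>\kappa-R-2$. In particular $k\ge R+1$ for large $H$. Since $(H-D_{R,k})(R+1)/k\ge MD_{R,k}$, Corollary 1 gives, for every target,
$$2\lambda\ge MD_{R,k}\ge\frac{M(\kappa-R-2)^R}{R!}.$$

For the upper bound, apply Theorem 3 with $k=\lceil\kappa\rceil$. For every target this gives $2\lambda=O(\kappa^R)$, which proves the first claim.

Now let $S=R$. Then $HS/k\le RM\kappa^R/(R+1)!$. Since $P_L(j)\le\binom{j+R}{R}$, the term $l=L$ is at most
$$\frac Mk\binom{k+R}{R+1}=\frac{M\kappa^R}{(R+1)!}+O(\kappa^{R-1}).$$
The terms with $l<L$ vanish if the target is constant. Otherwise they involve polynomials in at most $R-r_{L-1}\le R-1$ functions, and contribute $O(\kappa^{R-1})$. The total is at most $M\kappa^R/R!+O(\kappa^{R-1})$. ∎

For an example, take $d=M=1$, $L=2$ and
$$f_*(x)=\tanh\big(\tanh x+\tanh\tau x\big),\qquad\tau\notin\{0,\pm1\}.$$
If $\tau$ is rational, then $R=2$ and $\lambda\asymp H^{2/3}$. If $\tau$ is irrational, then $R=3$ and $\lambda\sim2(H^3/24)^{1/4}$. In both cases the model has $H^2+4H+1$ parameters.

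## 6 Implications for deep learning

For $L\ge2$ the model has order $H^2$ parameters, while Theorem 4 gives $\lambda=o(H)$. The penalty in the marginal likelihood, the constant in the Bayes generalisation error and the trade-off (2) therefore all grow more slowly than the square root of the parameter count. No sparsity has to be built into the prior: the uniform distribution suffices.

Width still has a price. With fixed input and output dimensions, the learning coefficient stays bounded as $H$ grows for linear networks, and for ReLU networks in the setting of Nagayasu and Watanabe (2023). For tanh networks it diverges for every target. Conclusions about over-parametrisation drawn from linear or ReLU models thus need not carry over to smooth activations.

Depth affects the leading order only through the target. For a constant target $R=d$, and the leading term is the same at every depth. For a generic target, each unit below the last hidden layer raises $R$ by one, exactly as an additional input would.

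Finally, the sublinear regime can start late. At any admissible width $H=2D_{R,k}$ with $k\le R+1$, Corollary 1 gives $\lambda\ge H/4$. These widths extend up to $2\binom{2R+1}{R}$. Together with (3), this shows that linear growth persists up to widths exponential in $R$.

## 7 Conclusion

We have determined the growth rate of the learning coefficient of tanh networks for every depth and every realisable target, and its leading constant for non-resonant targets.

We do not obtain the exact rational value at a given width, nor the multiplicity that governs the $\log\log n$ term of the marginal likelihood. The leading constant for resonant targets also remains open. As is usual for learning coefficients, the prior has compact support and the sample size tends to infinity at fixed width. Our results make no claim about widths that grow with the sample.

## A Proofs

Constants in volume estimates may depend on $H$, $k$, $B$ and the other fixed data. They do not affect the exponents.

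### A.1 On the algebraic structure of tanh networks

We use the following case of Theorem 3 of Ax (1971).

> Let $u_1,\dots,u_n$ be real analytic functions on $\mathbb R^d$ such that no non-trivial rational combination of them is constant. Then the field $\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree over $\mathbb R$ at least $n+\operatorname{rank}(\partial u_i/\partial x_j)$.

Fix any tanh network, of any widths. Modulo constants, the pre-activations of layer $l$ generate a finitely generated torsion-free abelian group. Let $m_l$ be its rank, and choose a basis $\zeta^l=(\zeta^l_1,\dots,\zeta^l_{m_l})$ made of integer combinations of the pre-activations. Then
$$z^l=c^l+A^l\zeta^l,$$
where $c^l$ is constant and $A^l$ is an integer matrix. Its rows $A^l_i$ generate $\mathbb Z^{m_l}$, so it has full column rank. Put $E^l=\exp(2\zeta^l)$, coordinate-wise. Then

$$h^l=\rho^l(E^l),\qquad\rho_i^l(E)=\frac{e^{2c_i^l}E^{A_i^l}-1}{e^{2c_i^l}E^{A_i^l}+1}. \tag{5}$$

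The map $\rho^l$ is rational and has no pole on the positive orthant.

**Lemma 1.** *The coordinates of $x,E^1,\dots,E^L$ are algebraically independent over $\mathbb R$.*

*Proof.* Choose $\tau\neq0$ such that the coordinates of $\tau x$ and $2\zeta^1$ are rationally independent modulo constants. This excludes only countably many values. Assume by induction that $x,E^1,\dots,E^{l-1}$ are algebraically independent, and let $u=(\tau x,2\zeta^1,\dots,2\zeta^l)$.

Suppose that a non-trivial rational combination of $u$ is constant. Let $j$ be the highest layer that it involves. By the choice of $\tau$, we have $j\ge2$. The part coming from $\zeta^j$ is a rational function of $E^{j-1}$, while the rest is a rational function of $x,E^1,\dots,E^{j-2}$. By the induction hypothesis both parts are constant, which contradicts the choice of $\zeta^j$.

The Jacobian of $u$ has rank $d$, so Ax's theorem shows that $\mathbb R(u,e^u)$ has transcendence degree at least $2d+m_1+\dots+m_l$. This field is generated by the coordinates of $x,e^{\tau x},E^1,\dots,E^l$, and there are exactly that many of them. They are therefore algebraically independent. ∎

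Now add $A^ls^l$ to the pre-activation of each hidden layer, with $s^l\in\mathbb R^{m_l}$. Let $h(x,s)$ be the resulting vector of all hidden outputs.

**Lemma 2.** *If a polynomial $Q$ satisfies $Q(x,h(x,0))=0$ for all $x$, then $Q(x,h(x,s))=0$ for all $x$ and $s$.*

*Proof.* Fix $(x,s)$. We show by induction that $z^l(x,s)-c^l$ lies in the range of $A^l$. Writing it as $A^l\tilde\zeta$ then gives $h^l(x,s)=\rho^l(\tilde E^l)$, with $\tilde E^l=\exp(2\tilde\zeta)$.

For $l=1$ the claim holds by definition. For $l\ge2$, let $\Pi$ be the projection onto the orthogonal complement of the range of $A^l$. The identity
$$\Pi\big(W^l\rho^{l-1}(E^{l-1})+b^l-c^l\big)=0$$
holds between functions of the input. By Lemma 1 it is an identity of rational functions, so it also holds at $\tilde E^{l-1}$. As $\Pi A^ls^l=0$, the claim follows.

Again by Lemma 1, $Q(x,\rho^1(E^1),\dots,\rho^L(E^L))$ is the zero rational function. It remains to evaluate it at $(x,\tilde E^1,\dots,\tilde E^L)$. ∎

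The next lemma is a form of identifiability for tanh networks, due to Sussmann (1992), Fefferman (1994) and Vlačić and Bölcskei (2021). We include a short proof.

**Lemma 3.**

1. *In any hidden layer of any network, consider units whose pre-activations are non-constant and pairwise distinct up to sign. Their outputs and the constant $1$ are linearly independent.*
2. *The target network has $m_l=q_l$. Every network with $L$ hidden layers that computes $f_*$ has $m_l\ge q_l$.*
3. *A network with positive widths whose weights are linearly independent over $\mathbb Q$ is reduced and non-resonant.*

*Proof.* (1) By (5) and Lemma 1, a linear relation implies that $\sum_ia_i\tanh(c_i+A_i\cdot s)$ is constant in $s\in\mathbb R^{m_l}$. Restrict $s$ to a generic line through the origin and use that tanh is odd. After changing the signs of some $a_i$ and $c_i$, we find that $\sum_ia_i\tanh(c_i+\beta_it)$ is constant, with $\beta_i>0$ and distinct pairs $(c_i,\beta_i)$.

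If some coefficient is non-zero, pick among such terms an index $j$ with $\beta_j$ largest. That term has a pole at the complex point $t=(\mathrm i\pi/2-c_j)/\beta_j$. Terms with smaller $\beta_i$ have all their poles further from the real axis. Terms with the same $\beta_i$ have their poles at a different real part. The pole cannot cancel, which is a contradiction.

(2) By (1), the constant $1$ and the coordinates of $\varphi^{l-1}$ are linearly independent. A rational combination of the target's pre-activations in layer $l$ is therefore constant exactly when the same combination of the rows of $W_*^l$ vanishes. Hence $m_l=q_l$ for the target.

Given a second network that computes $f_*$, place the two side by side as a single network. In each layer, group the non-constant units into classes according to their pre-activation up to sign. We show by downward induction that the class of each target unit contains a unit of the second network.

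A target unit in layer $l$ has a non-zero weight into some target pre-activation in layer $l+1$. That pre-activation equals, up to sign, one of the second network. This holds by assumption if $l=L$, and by induction otherwise. Expand both in the linearly independent family formed by $1$ and one output from each class. On the target side, the class of our unit has a non-zero coefficient, since it contains no other target unit. The class must then occur on the other side too.

The group generated by layer $l$ of the second network thus contains that of the target, and $m_l\ge q_l$.

(3) Suppose that $1$ and the outputs of layer $l-1$ are linearly independent, as they are for $l=1$. The rows of $W^l$ are rationally independent, so the pre-activations of layer $l$ are rationally independent modulo constants. In particular they are non-constant and distinct up to sign, and (1) continues the induction. Finally, no weight is zero. ∎

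### A.2 Proof of Theorem 1

An analytic function that vanishes $\mu$-almost everywhere vanishes on a ball, and hence everywhere. So $f_{\theta_0}=f_*$. Apply Appendix A.1 to the network $\theta_0$. By Lemma 3, $m_l\ge q_l$, and we let $U^l$ consist of the first $q_l$ columns of $A^l$.

It is enough to treat one output coordinate and one Taylor coefficient. We therefore regard $f_\theta$ and $F_\theta$ as scalar, and let $\ell$ be the linear functional that extracts this coefficient.

Let $\mathcal O$ be the ring of germs of real analytic functions at $\theta_0$. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the germs
$$g_\psi(\theta)=\mu\big[\psi\,(f_\theta-f_{\theta_0})\big],\qquad\psi\in L^2(\mu),$$
which are analytic because $\mu$ has compact support. Each satisfies $|g_\psi|\le\|\psi\|_{L^2(\mu)}\sqrt K$. Every element of $I$ is a finite combination of them with analytic coefficients, and is therefore $O(\sqrt K)$ near $\theta_0$. It suffices to show that $g(\theta)=\ell(F_\theta-F_{\theta_0})$ belongs to $I$.

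Since $\tanh'=1-\tanh^2$, the chain rule gives polynomials $Q_\gamma$, not depending on $s$, such that
$$\partial_\theta^\gamma F_\theta(x,s)\big|_{\theta=\theta_0}=Q_\gamma(x,h(x,s)).$$
Here $h(x,s)$ collects the hidden outputs of the lifted network at $\theta_0$. Setting $s=0$ gives the derivatives of $f_\theta$.

Fix $n\ge1$. If a linear combination of the functions $\partial^\gamma_\theta f_{\theta_0}$ with $1\le|\gamma|\le n$ vanishes in $L^2(\mu)$, then it vanishes identically. By Lemma 2, so does the same combination of the $\partial_\theta^\gamma F_{\theta_0}$. Hence
$$\partial_\theta^\gamma f_{\theta_0}\longmapsto\ell(\partial_\theta^\gamma F_{\theta_0})$$
defines a linear functional on a finite-dimensional subspace of $L^2(\mu)$. Represent it by some $\psi\in L^2(\mu)$. Then $g$ and $g_\psi$ have the same derivatives at $\theta_0$ up to order $n$, so $g\in I+\mathfrak m^{n+1}$.

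Krull's intersection theorem gives $\bigcap_n(I+\mathfrak m^n)=I$ for any ideal of a Noetherian local ring. Thus $g\in I$. ∎

### A.3 Proof of Theorem 2

We first show that a large set contains points with a large Vandermonde determinant. The factorisation over parallel slices used below is classical (see Chui and Lai, 1987). For $\mathcal S\subseteq[-B,B]^R$, let $\mathrm{Van}_k(\mathcal S)$ be the supremum of $|\det(u_i^\gamma)_{i,\,|\gamma|\le k}|$ over all choices of $D_{R,k}$ points $u_i\in\mathcal S$.

**Lemma 4.** *For every $\eta>1$ there is $c>0$ such that $\mathrm{Van}_k(\mathcal S)\ge c|\mathcal S|^{\eta T_{R,k}}$ for every Borel set $\mathcal S\subseteq[-B,B]^R$ of positive measure.*

*Proof.* A subset of $\mathbb R$ of measure $m$ contains $k+1$ points at mutual distance at least $m/(2k+2)$, which can be chosen greedily. This settles the case $R=1$.

Let $R\ge2$. Write $\mathcal S_t$ for the slice of $\mathcal S$ with first coordinate $t$. Put $m(a)=|\{t:|\mathcal S_t|>a\}|$ and $\omega=\sup_{a>0}a\,m(a)$. Since $m(a)\le\min(2B,\omega/a)$,
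$$|\mathcal S|=\int_0^{(2B)^{R-1}}m(a)\,da\le\int_0^{(2B)^{R-1}}(2B)^{1-1/\eta}(\omega/a)^{1/\eta}\,da\le C\omega^{1/\eta}.$$
So some $a$ satisfies $a\,m(a)\ge c|\mathcal S|^\eta$. Choose $t_0,\dots,t_k$ with $|\mathcal S_{t_j}|>a$ and mutual distances at least $m(a)/(2k+2)$. We place $D_{R-1,k-j}$ points in the slice $\mathcal S_{t_j}$.

Write a point as $(t,u')$. Replace the monomials by the polynomials $(u')^{\gamma'}\prod_{i<j}(t-t_i)$, with $j+|\gamma'|\le k$. This change of basis is unitriangular, and it makes the matrix block triangular. The $j$-th diagonal block is $\prod_{i<j}(t_j-t_i)$ times a Vandermonde matrix of degree $k-j$ in the slice $\mathcal S_{t_j}$.

Both $\sum_jjD_{R-1,k-j}$ and $\sum_jT_{R-1,k-j}$ equal $T_{R,k}$, as they are the sums of $\gamma_1$ and of $\gamma_2$ over $|\gamma|\le k$. By induction on $R$, and since $m(a)\le2B$,
$$\mathrm{Van}_k(\mathcal S)\ge c\,m(a)^{T_{R,k}}a^{\eta T_{R,k}}\ge c'\big(a\,m(a)\big)^{\eta T_{R,k}}\ge c''|\mathcal S|^{\eta^2T_{R,k}}.$$
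As $\eta>1$ is arbitrary, the lemma follows. ∎

We turn to Theorem 2. The prior density is bounded, so we may assume that all parameters are independent and uniform on $[-B,B]$. Choose $T'>\max(T,D)$ with $\nu T'<H-D$.

Let $g(y)=h^{L-1}(y)$ be the input to the last hidden layer of the lifted network. Let $J$ be the largest absolute value of an $R\times R$ minor of the Jacobian of $g$ at $0$. For a unit of the last hidden layer with parameters $(w,b)$, put
$$v(w,b)=j_k\tanh(w\cdot g+b)\in\mathbb R^D.$$
Let $v_1,\dots,v_H$ be these vectors for the $H$ units, and let $\Delta$ be the largest absolute determinant of $D$ of them.

**Step 1: $\mathbb E[J^{-p}]<\infty$ for $0<p<H-R+1$.** If $L=1$ then $J=1$. Otherwise, let $G_l$ be the Jacobian of $h^l$ at $0$ in the variables $(x,s^1,\dots,s^l)$. It has $R_l=d+q_1+\dots+q_l$ columns, and
$$G_0=I_d,\qquad G_l=\operatorname{diag}\big(\tanh'(z^l(0))\big)\,\big[W^lG_{l-1},\ U^l\big].$$
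The diagonal factor is bounded below, because the pre-activations at $0$ are bounded. Write $\operatorname{vol}X=\det(X^\top X)^{1/2}$, and let the columns of $O$ be an orthonormal basis of the range of $G_{l-1}$. Then
$$\operatorname{vol}G_l\ge c\,\operatorname{vol}G_{l-1}\cdot\operatorname{vol}[W^lO,\ U^l].$$

Condition on the layers below $l$. The density of $W^l$ is at most a constant times the standard Gaussian density. For Gaussian $W^l$, Gram–Schmidt shows that $\operatorname{vol}[W^lO,U^l]$ is $\operatorname{vol}U^l$ times a product of independent chi variables. Each has at least $H-R_l+1$ degrees of freedom, and hence a finite moment of order $-p$. By induction, $\mathbb E[(\operatorname{vol}G_{L-1})^{-p}]<\infty$. The Cauchy–Binet formula gives $J\ge c\operatorname{vol}G_{L-1}$, which completes this step.

In Steps 2 and 3 we condition on the first $L-1$ layers, with $J>0$. The constants do not depend on these layers.

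**Step 2: sets of units with small determinants are small.** Let $\mathcal E$ be a Borel set of parameters $(w,b)$ in the cube. Assume that any $D$ vectors of $v(\mathcal E)$ have absolute determinant at most $tJ^T$. We claim that
$$|\mathcal E|\le Ct^{1/T'}. \tag{6}$$

Split $g=(g',g'')$, where the $R$ coordinates of $g'$ attain the minor $J$, and split $w=(u,w'')$ accordingly. Replace $b$ by $\xi=b+w\cdot g(0)$. This change of variables preserves volume, and $\xi$ stays in a fixed bounded interval.

Fix $\xi$ and $w''$. Put $\Phi=g'-g'(0)$ and $z=\xi+w''\cdot(g''-g''(0))$. Since $\Phi(0)=0$,
$$\tanh(u\cdot\Phi+z)=\sum_{|\gamma|\le k}u^\gamma\,\frac{\Phi^\gamma\tanh^{(|\gamma|)}(z)}{\gamma!}+O(\|y\|^{k+1}).$$
Thus $v=\Lambda\,(u^\gamma)_{|\gamma|\le k}$, where the column $\gamma$ of the matrix $\Lambda$ is $j_k\big(\Phi^\gamma\tanh^{(|\gamma|)}(z)\big)/\gamma!$.

This matrix is block triangular with respect to the degree. Up to the factorials, its block of degree $j$ is $\tanh^{(j)}(\xi)$ times the $j$-th symmetric power of the Jacobian of $\Phi$ at $0$. That symmetric power has absolute determinant $J^{e_j}$, where $e_j=\sum_{|\gamma|=j}\gamma_1$. With $d_j$ the number of monomials of degree $j$, we obtain
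$$|\det\Lambda|=c\,J^T\,\Omega(\xi),\qquad\Omega(\xi)=\prod_{j=0}^k\big|\tanh^{(j)}(\xi)\big|^{d_j}.$$

The slice $\mathcal S$ of $\mathcal E$ at $(\xi,w'')$ therefore satisfies $\mathrm{Van}_k(\mathcal S)\le Ct/\Omega(\xi)$. Lemma 4 with $\eta=T'/T$ gives $|\mathcal S|\le C(t/\Omega(\xi))^{1/T'}$.

We have $\tanh^{(j)}=p_j(\tanh)$, where $p_0(X)=X$ and $p_{j+1}=(1-X^2)p_j'$. By Rolle's theorem and induction, $p_j$ has degree $j+1$ and has $j+1$ distinct zeros in $[-1,1]$. So all real zeros of $\tanh^{(j)}$ are simple, and the zeros of $\Omega$ have order at most $\sum_jd_j=D<T'$. Hence $\Omega^{-1/T'}$ is locally integrable, and integrating over $(\xi,w'')$ proves (6).

**Step 3: negative moments of $\Delta$.** By (6) applied to the whole cube, the analytic function $\det(v_1,\dots,v_D)$ is not identically zero. Hence $\Delta>0$ almost surely.

Suppose that $\Delta\le tJ^T$, and let $\mathcal I$ be a set of $D$ indices attaining $\Delta$. By Cramer's rule, every $v_i$ lies in the parallelepiped $\sum_{j\in\mathcal I}[-1,1]v_j$. Any $D$ vectors in this parallelepiped have absolute determinant at most $D!\,tJ^T$.

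Now fix a set $\mathcal I$, and condition on values of its units for which $|\det(v_j)_{j\in\mathcal I}|\le tJ^T$. By (6), each of the other $H-D$ independent units falls in the parallelepiped with probability at most $Ct^{1/T'}$. A union bound over $\mathcal I$ gives
$$\mathbb P(\Delta\le tJ^T)\le Ct^{(H-D)/T'}\qquad\text{for all }t>0.$$
Since $\nu<(H-D)/T'$, the conditional expectation of $\Delta^{-\nu}$ is at most $CJ^{-\nu T}$. Moreover $\nu T<H-D<H-R+1$, so Step 1 yields $\mathbb E[\Delta^{-\nu}]<\infty$.

**Step 4: the output layer.** Condition on all hidden layers. The Taylor vector of one output is $\sum_i\alpha_iv_i$ plus the contribution of its bias, where the $\alpha_i$ are its weights. Condition also on the bias and on the weights outside a set $\mathcal I$ attaining $\Delta$. The vector then has density at most $C/\Delta$, and falls in a given ball of radius $\varepsilon$ with probability at most $C\varepsilon^D/\Delta$.

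The $M$ outputs are independent given the hidden layers, and $\nu<M$. Therefore
$$\mathbb P(\|j_kF_\theta-a\|\le\varepsilon)\le\mathbb E\big[\min(1,C\varepsilon^D/\Delta)^M\big]\le C^\nu\varepsilon^{\nu D}\,\mathbb E[\Delta^{-\nu}],$$
which proves the theorem. ∎

### A.4 Proof of Theorem 3

Let $\varepsilon$ be small and put $\delta=\varepsilon^{1/k}$. In hidden layer $l$, call the first $r_l$ units *copies* and the others *spare*. Inputs and outputs count as copies. All error terms below are uniform over the support of $\mu$ and over the parameters considered.

We first impose two conditions.

- **(a)** The weights between copies, and the biases of the copies, are within $\varepsilon$ of those of the target. These parameters fill a volume of at least $c\varepsilon^{N_*}$.
- **(b)** The weights from the copies of layer $l-1$ into the spare units of layer $l$ form a matrix $\delta X^l$, where $X^l$ has entries in $[-1,1]$. There are at most $HS$ such weights, so they fill a volume of at least $c\delta^{HS}$.

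The weights $Z^l$ between spare units, and the biases $\beta^l$ of the spare units, are arbitrary in $[-B,B]$.

Given $(X,Z,\beta)$, define functions of variables $Y^j\in\mathbb R^{r_j}$ by
$$\Gamma^l(Y^0,\dots,Y^{l-1})=\tanh\big(X^lY^{l-1}+Z^l\Gamma^{l-1}+\beta^l\big),$$
where the term $Z^1\Gamma^0$ is absent. Put $g^l(x)=\Gamma^l(\delta\varphi^0(x),\dots,\delta\varphi^{l-1}(x))$. The derivatives of $\Gamma^l$ up to order $k$ are uniformly bounded. Writing $\varphi=(\varphi^0,\dots,\varphi^{l-1})$, Taylor's formula gives
$$g^l=\sum_{|\gamma|<k}\delta^{|\gamma|}\,\Gamma^l_\gamma\,\varphi^\gamma+O(\varepsilon),$$
with bounded coefficient vectors $\Gamma^l_\gamma$.

Choose a basis $(e_i)$ of the polynomial functions of degree less than $k$ in $\varphi$, adapted to the degree. This means that $e_i$ has a degree $j_i$, and those with $j_i\le j$ span the polynomial functions of degree at most $j$. Each $\varphi^\gamma$ is a combination of the $e_i$ with $j_i\le|\gamma|$. Hence
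$$g^l=\sum_i\delta^{j_i}\,\omega_i\,e_i+O(\varepsilon), \tag{7}$$
where the vectors $\omega_i\in\mathbb R^{H-r_l}$ are bounded and depend only on $(X,Z,\beta,\delta)$. We now impose a third condition.

- **(c)** For each of the $r_{l+1}$ copies in layer $l+1$, the vector $a$ of its weights from the spare units of layer $l$ satisfies $|a\cdot\omega_i|\le\delta^{k-j_i}$ for all $i$.

To bound the volume of such $a$, partition the cube $[-B/2,B/2]^{H-r_l}$ according to the integers $\lfloor a\cdot\omega_i/\delta^{k-j_i}\rfloor$. There are at most $C\delta^{-n_l}$ cells, where
$$n_l=\sum_i(k-j_i)=\sum_{j=0}^{k-1}P_l(j).$$
Take a cell of largest volume, and translate it so that one of its points moves to the origin. The translate lies in $[-B,B]^{H-r_l}$, satisfies (c), and has volume at least $c\delta^{n_l}$.

By (7), condition (c) gives $a\cdot g^l=O(\varepsilon)$. Since tanh is Lipschitz, induction on $l$ shows that the copies in layer $l$ output $\varphi^l+O(\varepsilon)$ and the spare units output $g^l+O(\varepsilon)$. In particular $K\le C\varepsilon^2$. The prior density is bounded below, so Fubini's theorem yields
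$$V(C\varepsilon^2)\ge c\,\varepsilon^{N_*}\,\delta^{HS+\sum_lr_{l+1}n_l}.$$
This is the stated bound on $2\lambda$.

Finally, by (5) and Lemma 3, the coordinates of $\varphi^0,\dots,\varphi^{L-1}$ are fixed rational functions of the $R$ coordinates of $x,E^1,\dots,E^{L-1}$. Let $Q$ be a common denominator. Multiplying a polynomial of degree at most $j$ in these functions by $Q^j$ gives a polynomial of degree $O(j)$ in $R$ variables. Hence $P_l(j)\le C_*(j+1)^R$. ∎
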